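# The Number of Components Needed to Approximate an Enriched Dirichlet Process Mixture of Normals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enriched Dirichlet process mixture (EDPM) models are often fit by replacing the prior with a finite approximation, whose accuracy is measured by the $\mathcal L_1$ distance between the marginal densities of $n$ observations. Existing truncation rules use at least about $\kappa\log^2 n$ components, where $\kappa$ is the product of the outer and the average inner concentration parameter. In this paper we ask how many components are needed if any finite prior is allowed. For the conjugate EDPM of normals with at least three covariates, we show that there is a sharp threshold at $\frac18\kappa\log^2n$. Above it an explicit prior has vanishing error, and below it the error of every prior tends to its maximum value. With one covariate, strictly fewer components suffice. If the atoms are drawn from the base measure independently of the weights, as they are in a truncation, the threshold is $\frac12\kappa\log^2n$ for any number of covariates. We also find the smallest limiting error when the concentration parameters have priors.

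Keywords: Bayesian nonparametrics, finite mixtures, lower bounds, truncation

## 1 Introduction

The enriched Dirichlet process (EDP) [13] clusters observations at two levels. In the mixture model of Wade et al. [12], the first level groups them by the regression of a response on covariates, and the second by the covariates. Burns and Daniels [4] truncate both levels to obtain a blocked Gibbs sampler, and they bound the resulting $\mathcal L_1$ error from above. Each iteration evaluates every component at every observation, so it is natural to ask for the smallest number of components that will do. We answer this question for their normal model, including the leading constant.

### 1.1 Finite Approximations of Dirichlet Process Mixtures

The $\mathcal L_1$ criterion comes from the work of Ishwaran and James [9] on the Dirichlet process, and Campbell et al. [6] give upper bounds for a large class of random measures. For the EDP, Bhadra and Daniels [3] refine [4] by allowing a different inner truncation value in each outer cluster. These bounds compare the latent parameters of the two models and make no use of the kernel.

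The lower bounds that we know for Dirichlet process approximations also concern latent quantities. Nguyen et al. [11] obtain theirs for the finite symmetric Dirichlet prior with a point mass kernel, which reveals the clusters. Ascolani [2] shows, for data from a finite location mixture and a large enough concentration parameter, that a truncation needs order $\log n$ components to reproduce the posterior of the classification variables. With a normal kernel the components overlap, and a prior with the wrong clusters can still give nearly the right law for the data. Ma, Wu and Yang [10] account for this overlap in a different problem, the worst-case approximation of a normal location mixture, and find the required order up to constant factors.

### 1.2 Enriched Dirichlet Process Mixture of Normals

We use the model of [4, Section 3], with a fixed number $p$ of covariates. Write $\theta=(\boldsymbol\beta,\tau_y)$, $\psi=(\mu_l,\tau_l)_{l\le p}$ and $\zeta=(\theta,\psi)$. Let $f_\zeta$ be the joint density given by
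$$x_l\stackrel{ind}{\sim}N(\mu_l,\tau_l),\qquad y\mid x\sim N\big((1,x)\boldsymbol\beta,\tau_y\big),$$
and put $f_P=\int f_\zeta\,dP(\zeta)$. The base measure is $P_0=P_{0\theta}\times P_{0\psi}$, where
$$P_{0\theta}=N(\boldsymbol\beta;\boldsymbol\beta_0,\tau_y\mathbf C_y^{-1})\,IG(\tau_y;a_y,b_y),\qquad P_{0\psi}=\prod_{l=1}^pN(\mu_l;m_l,\tau_l/c_{x,l})\,IG(\tau_l;a_x,b_x).$$
Under the EDP,
$$P=\sum_{k,j\ge1}w_{kj}\,\delta_{(\theta_k,\psi_{kj})},\qquad\theta_k\stackrel{iid}{\sim}P_{0\theta},\quad\psi_{kj}\stackrel{iid}{\sim}P_{0\psi},\tag{1}$$
with
$$w_{kj}=V_k\prod_{h<k}(1-V_h)\cdot V_{j|k}\prod_{h<j}(1-V_{h|k}).$$
Here $V_k\sim Beta(1,\alpha^\theta)$, $V_{j|k}\sim Beta(1,\alpha_k)$, and all the variables are independent. We call $(k,j)$ a *cell* and the cells with a given $k$ a *row*.

Until Section 4 the concentration parameters are fixed and satisfy
$$\frac1N\sum_{k\le N}\alpha_k\to\bar\alpha\in(0,\infty),\qquad\alpha_k=O(\log k).\tag{2}$$
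This holds for a common value $\alpha_k=\alpha^\psi$, and almost surely for iid gamma variables. Throughout,
$$\kappa=\alpha^\theta\bar\alpha,\qquad L=\log n.$$

For a prior $\Pi$ on $P$, let $m_\Pi=\int f_P^{\otimes n}\,d\Pi(P)$, and let $m_\infty$ be this density under the EDP. The error of $\Pi$ is
$$\mathcal E_n(\Pi)=\int|m_\Pi(\mathbf y,\mathbf x)-m_\infty(\mathbf y,\mathbf x)|\,d(\mathbf y,\mathbf x)\in[0,2].$$
We say that $\Pi$ has *size at most* $K$ if $P$ almost surely has at most $K$ atoms.

Section 2 treats truncations and a larger class that contains them. Section 3 treats arbitrary priors, and Section 4 allows random concentration parameters. We discuss limitations and open cases in Section 5.

## 2 Truncations and Other Homogeneous Approximations

A truncation with values $N,M_1,\ldots,M_N$ sets $V_N=1$ and $V_{M_k|k}=1$. The prior $\mathcal P_{NM}$ of [4] has $M_k=M$. More generally, call a prior *homogeneous* if it has the form (1) with any random weights that are independent of the atoms. This class includes nested finite Dirichlet priors and truncations whose values depend on the sticks.

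The weight $w_{kj}$ is roughly $\exp\{-k/\alpha^\theta-j/\alpha_k\}$. The cells with weight above $n^{-s}$ are therefore roughly those in
$$T(s)=\{(k,j):k\le N(s),\ j\le M_k(s)\},$$
where
$$N(s)=\lfloor\alpha^\theta sL\rfloor,\qquad M_k(s)=\big\lfloor\alpha_k(sL-k/\alpha^\theta)+\sqrt L\big\rfloor.$$
There are about $\kappa s^2L^2/2$ of them, a count familiar from nested occupancy schemes [8]. The first part of Theorem 1 follows from this count and the coupling in [9]. The second part shows that no other choice of weights does better. All proofs are in Appendix A.

**Theorem 1.** *Let $p\ge1$.*

*(a) If $c>\kappa/2$ and $1<s<\sqrt{2c/\kappa}$, the truncation with values $N(s),M_k(s)$ has size at most $c\log^2n$ for large $n$, and its error tends to $0$.*

*(b) If $c<\kappa/2$, then $\mathcal E_n(\Pi_n)\to2$ for every sequence of homogeneous priors of size at most $c\log^2n$.*

Part (b) requires the data to carry information about cells with weights near $1/n$. Such sparse components can be detected when their variance is large [5]. Under the inverse gamma prior, a random subsample of the cells has a very large variance in the first covariate. Their extreme observations lie near lines through the origin in the $(x_1,y)$ plane, and the slopes separate cells in different rows. Counting these lines estimates the total number of cells.

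The same argument shows that the truncation values recommended in [4] are correct to first order for $\mathcal P_{NM}$.

**Corollary 1.** *Let $\alpha_k=\alpha^\psi$ for all $k$. If $\liminf N/L>\alpha^\theta$ and $\liminf M/L>\alpha^\psi$, then $\mathcal E_n(\mathcal P_{NM})\to0$. If $\limsup N/L<\alpha^\theta$ or $\limsup M/L<\alpha^\psi$, then $\mathcal E_n(\mathcal P_{NM})\to2$.*

## 3 Arbitrary Finite Approximations

A cell with weight well below $n^{-1/2}$ can be detected only if its atom is unusual. A homogeneous prior has to keep all such cells because it cannot tell which atoms are unusual. The following prior looks at the atoms first.

Fix $\epsilon\in(0,1)$ and a compact subset $\mathcal C$ of the parameter space with $P_0(\mathcal C)\ge1-\epsilon$. The *pruned prior* with budget $cL^2$ is the law of the measure $P'$ obtained as follows.

1. Draw the EDP weights and atoms in $T(1+\epsilon)$.
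2. Delete each cell outside $T(1/2+\epsilon)$ whose atom lies in $\mathcal C$.
3. If more than $cL^2$ cells remain, keep only the cell $(1,1)$.
4. Renormalize the remaining weights.

Our main result is that this construction saves a factor of four and that no prior saves more.

**Theorem 2.**

*(a) Let $p\ge1$ and $c>\kappa/8$. For sufficiently small $\epsilon$, the error of the pruned prior with budget $c\log^2n$ tends to $0$.*

*(b) Let $p\ge3$ and $c<\kappa/8$. Then $\mathcal E_n(\Pi_n)\to2$ for every sequence of priors of size at most $c\log^2n$.*

Part (b) assumes nothing about the weights, atoms or dependence structure of $\Pi_n$. We construct one test that, with probability tending to one, accepts every mixture with at most $cL^2$ components and rejects the EDPM. It measures the distance from the sample moments to the set of moment vectors of such mixtures, an object studied algebraically in [1]. Near a typical EDP draw, the cells with weight above $n^{-1/2}$ can move the moments detectably in more directions than this set has dimensions. A theorem of Warren [14] turns this comparison into a probability bound.

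Some condition on $p$ is necessary.

**Theorem 3.**

*(a) If $p=2$, the conclusion of Theorem 2(b) holds for priors under which $P$ has at most $N_n$ distinct values of $\theta$, where $N_n=o(\log^2n)$.*

*(b) If $p=1$, there are $c<\kappa/8$ and priors of size at most $c\log^2n$, with $O(\log n)$ distinct values of $\theta$, whose error tends to $0$.*

## 4 Priors on the Concentration Parameters

Now let the concentration parameters be random and independent of the atoms, and integrate over them in $m_\infty$. Our tests do not use their values, so we can find the best limiting error for each budget.

**Corollary 2.** *Suppose that (2) holds almost surely and that $\kappa$ has a continuous distribution. For $c>0$, the infimum of $\mathcal E_n$ over homogeneous priors of size at most $c\log^2n$ tends to $2\Pr(\kappa>2c)$. If $p\ge3$, the infimum over all priors of that size tends to $2\Pr(\kappa>8c)$.*

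The simulations in [4] use $p\ge5$ and independent $Gamma(1,1)$ priors on $\alpha^\theta$ and each $\alpha_k$. Then $\kappa$ is standard exponential. In this case a common inner truncation value loses more than a constant factor.

**Corollary 3.** *With these gamma priors in both models, $\mathcal E_n(\mathcal P_{NM})\to2$ for all deterministic $N,M$ with $NM=O(\log^2n)$.*

Table 1 collects the results.

| Approximation | Threshold size, fixed $\alpha^\theta,\alpha^\psi$ | Best limiting error at size $c\log^2n$, gamma priors |
|---|---|---|
| $\mathcal P_{NM}$ | $\alpha^\theta\alpha^\psi\log^2n$ | $2$ |
| Homogeneous | $\frac12\alpha^\theta\alpha^\psi\log^2n$ | $2e^{-2c}$ |
| Arbitrary | $\frac18\alpha^\theta\alpha^\psi\log^2n$ | $2e^{-8c}$ |

Table 1: Thresholds and limiting errors for $p\ge3$.

## 5 Discussion

We have found, to first order, the smallest size of a finite prior that reproduces the law of the data under an EDPM of normals with at least three covariates. The rule of [3] takes $N\sim\alpha^\theta L$ and $M_k\approx\alpha_kL$, for a total of about $\kappa L^2$. This is twice the size of the best truncation and eight times that of the best prior.

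The results are asymptotic, and the proofs require $\log n$ to be large. They do not prescribe truncation values for moderate samples. The pruned prior also makes the weights depend on the atoms, so the conjugate updates of [4] do not apply to it directly.

Two cases remain open. For $p=2$ we do not know whether the restriction on the number of values of $\theta$ can be removed. For $p=1$ we have not found the optimal size.

## Appendix A. Proofs

We write whp for "with probability tending to one". If $P$ is an EDP draw coupled with $P'\sim\Pi$, and $A$ is any set of data values, then
$$2|m_\Pi(A)-m_\infty(A)|\le\mathcal E_n(\Pi)\le E\|f_P^{\otimes n}-f_{P'}^{\otimes n}\|_1.\tag{3}$$
The last norm is at most 2, so its expectation tends to zero whenever it does so in probability.

Define
$$\bar w_{kj}=e^{-k/\alpha^\theta-j/\alpha_k},\qquad T^\circ(s)=\{(k,j):\alpha_k\ge L^{-1/4},\ \bar w_{kj}\ge n^{-s}\}\subset T(s).$$
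For any array of weights, let $\nu_n(s)=L^{-2}\#\{(k,j):w_{kj}\ge n^{-s}\}$.

**Lemma 1.** *Fix $s,\eta>0$.*

*(a) Both $|T(s)|$ and $|T^\circ(s)|$ are asymptotic to $\kappa s^2L^2/2$. The set $T(s)$ has $O(L)$ rows, each with $O(L\log L)$ cells.*

*(b) Under the EDP or any truncation, whp the cells outside $\{k<N(s),\,j<M_k(s)\}$ have total weight at most $n^{-s+\eta}$.*

*(c) Under the EDP, whp both $w_{kj}$ and $\sum_{h>j}w_{kh}$ lie in $[n^{-\eta}\bar w_{kj},n^\eta\bar w_{kj}]$ for all $(k,j)\in T^\circ(s)$.*

*(d) For a truncation retaining the set of cells $R$, we have $\nu_n(s)-|R\cap T(s)|/L^2\to0$ in probability. Under the EDP, $\nu_n(s)\to\kappa s^2/2$ in probability.*

*Proof.* By (2) and summation by parts,
$$\sum_{k\le N(s)}\alpha_k(sL-k/\alpha^\theta)\sim\kappa s^2L^2/2.$$
Rounding, the terms $\sqrt L$ and the rows with $\alpha_k<L^{-1/4}$ contribute $O(L^{7/4})$. This gives (a).

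The variables
$$G_{0j}=-\alpha^\theta\sum_{h\le j}\log(1-V_h),\qquad G_{kj}=-\alpha_k\sum_{h\le j}\log(1-V_{h|k})$$
are sums of $j$ independent standard exponentials. Fix a small $\gamma>0$. By Chernoff's bound, the inequality
$$|G_{kj}-j|\le\gamma(j+\sqrt L)$$
fails with probability at most $2e^{-c_\gamma(j+\sqrt L)}$, where $c_\gamma>0$. Hence whp it holds for all $j\ge0$ and $0\le k\le N(s)$.

On this event, $G_{k,M_k(s)-1}\ge(1-\gamma)\alpha_k(sL-k/\alpha^\theta)$ for large $n$. The weight in (b) is at most
$$e^{-G_{0,N(s)-1}/\alpha^\theta}+\sum_{k<N(s)}e^{-G_{0,k-1}/\alpha^\theta-G_{k,M_k(s)-1}/\alpha_k}\le n^{-(1-\gamma)s+o(1)},$$
which proves (b).

For (c), we have
$$w_{kj}=V_kV_{j|k}\,e^{-G_{0,k-1}/\alpha^\theta-G_{k,j-1}/\alpha_k},\qquad\sum_{h>j}w_{kh}=V_k\,e^{-G_{0,k-1}/\alpha^\theta-G_{kj}/\alpha_k}.$$
On $T^\circ(s)$ both exponents are within $\gamma sL+O(L^{3/4})$ of $\log\bar w_{kj}$. A $Beta(1,a)$ variable is below $n^{-\gamma}$ with probability at most $\max(1,a)n^{-\gamma}$. Thus whp all the factors $V_k,V_{j|k}$ here exceed $n^{-\gamma}$, and (c) follows.

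Truncation can only increase a retained weight. By (b) and (c), for $\eta<s$ we therefore have whp
$$|R\cap T^\circ(s-\eta)|\le L^2\nu_n(s)\le|R\cap T(s+2\eta)|,$$
where $R$ consists of all cells for the EDP. Now use (a) and let $\eta\to0$. ∎

The next lemma estimates $\nu_n$ from the data.

**Lemma 2.** *Fix $0<s_1<s_2<1$ and $C,\eta>0$. There are statistics $Z_n$, depending only on these constants and $P_0$, with the following property. Consider homogeneous priors for which a set $S$ of at most $CL^2$ cells, determined by the weights, has weight at least $1-n^{-3/2}$ whp. Then*
$$\liminf\Pr\{Z_n\le\nu_n(s_2)+\eta\}\ge1-\eta.$$
*If each row of $S$ has $O(L\log L)$ cells, then also*
$$\liminf\Pr\{Z_n\ge\nu_n(s_1)-\eta\}\ge1-\eta.$$

By Lemma 1, both conclusions apply to the EDP and its truncations, with $S=T(2)$ and any $C>2\kappa$.

*Proof.* For a cell, write $w$ for its weight, $\mu$ and $\tau$ for the mean and variance of $x_1$, and $b$ for the coefficient of $x_1$ in the regression. Put $s=(s_1+s_2)/2$ and $\delta=(s-s_1)/3$. We use constants $\epsilon\in(0,1/2)$, $\lambda$, $Q$ and $H$, which will be chosen in that order.

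Define $t=t_n$ by $L^2P_0(\tau>t)=\lambda$. Then $t\to\infty$, and the inverse gamma tail gives
$$L^2P_0(\tau>\rho t)\to\lambda\rho^{-a_x},\qquad\rho>0.\tag{4}$$
Partition $\mathbb R$ into intervals $I_1,\ldots,I_Q$ of equal probability under the law of $b$. For $h=1,2$, let $n_{qh}$ count the observations with
$$x_1^2>2h\delta tL,\qquad y/x_1\in I_q.$$
Flag $q$ if $n_{q2}\ge n^{-\delta}n_{q1}+n^{1-s}$. Let $Z_n$ be the number of flags divided by $\lambda$.

Call a cell of $S$ *wide* if $\tau>\delta t/3$. For large $n$, the expected number of wide cells is at most $\Lambda=2C\lambda(3/\delta)^{a_x}$. We work on the event that the following two conditions hold.

1. Every cell of $S$ satisfies $|\mu-m_1|\le L^{1/4}\sqrt\tau$.
2. In every wide cell, all parameters other than $\mu,\tau$ are bounded by $H$, and $b$ is at distance at least $1/H$ from the endpoints of the intervals.

The first holds whp. The parameters in the second are independent of $\tau$, so it fails with probability at most $\Lambda$ times a quantity that tends to zero as $H\to\infty$.

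A cell of $S$ that is not wide gives $\{x_1^2>2\delta tL\}$ probability at most $n^{-3+o(1)}$. A wide cell gives $\{x_1^2>2h\delta tL\}$ probability $n^{-h\delta t/\tau+o(1)}$, uniformly, and $h\delta t/\tau\le6$. In a wide cell, $y-bx_1$ is normal with bounded mean and variance. Since $t\to\infty$, the probability that $|y-bx_1|\ge\sqrt{2\delta tL}/H$ is eventually below $n^{-10}$. It follows that
$$\bar n_{qh}:=E(n_{qh}\mid P)=\sum_{\text{wide},\ b\in I_q}w\,n^{1-h\delta t/\tau+o(1)}+o(1).\tag{5}$$
By Chebyshev's inequality, whp $|n_{qh}-\bar n_{qh}|\le\bar n_{qh}/2+L$ for all $q,h$.

Suppose that no cell in the sum (5) has both $w\ge n^{-s_2}$ and $\tau>(1-\epsilon)t$. Then
$$\bar n_{q2}\le n^{-\delta/(1-\epsilon)+o(1)}\bar n_{q1}+CL^2n^{1-s_2}+o(1)=o(n^{-\delta}\bar n_{q1}+n^{1-s}),$$
so $q$ is not flagged. Hence $\lambda Z_n\le U^+$, where $U^+$ counts the cells with $w\ge n^{-s_2}$ and $\tau>(1-\epsilon)t$.

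Under the condition on the rows, the expected number of pairs of wide cells in the same row is $O(\log L/L)$. The expected number of pairs in different rows with slopes in the same interval is at most $\Lambda^2/Q$. Outside an event of probability $\Lambda^2/Q+o(1)$, each sum (5) therefore has at most one term. If that term has $w\ge n^{-s_1}$ and $\tau>(1+\epsilon)t$, then
$$\bar n_{q2}\ge n^{1-s+\delta+o(1)},\qquad\bar n_{q2}\ge n^{-\delta/(1+\epsilon)+o(1)}\bar n_{q1},$$
so $q$ is flagged. Hence $\lambda Z_n\ge U^-$, the number of cells with these two properties.

Given the weights, $U^+$ and $U^-$ are binomial. Whp $\nu_n(s_2)\le C$, and then by (4) the conditional means of $U^+/\lambda$ and $U^-/\lambda$ are
$$\nu_n(s_2)(1-\epsilon)^{-a_x}+o(1)\quad\text{and}\quad\nu_n(s_1)(1+\epsilon)^{-a_x}+o(1).$$
Their conditional variances are at most $2^{a_x+1}C/\lambda$. Taking $\epsilon$ small, and then $\lambda$, $Q$ and $H$ large, proves the lemma. ∎

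*Proof of Theorem 1 and Corollary 1.* Suppose that a truncation $P'$ retains $T(s)$ for some $s>1$, and build it from the same variables as $P$. The two measures agree on the cells with $k<N(s)$ and $j<M_k(s)$. Lemma 1(b) gives $n\|f_P-f_{P'}\|_1\to0$ in probability, so the error tends to zero by (3). With Lemma 1(a), this proves Theorem 1(a) and the first part of Corollary 1.

For Theorem 1(b), choose $s_1<s_2<1$ with $\kappa s_1^2/2>c$, and take $C>2\kappa$. Apply Lemma 2 to $\Pi_n$, with $S$ the set of cells of positive weight. For small $\eta$, the event $\{Z_n\le c+\eta\}$ has probability at least $1-\eta-o(1)$ under $\Pi_n$. By Lemmas 1(d) and 2, it has probability at most $\eta+o(1)$ under the EDP. Use (3) and let $\eta\to0$.

In the second part of Corollary 1, the truncation omits a fixed positive fraction of $T(1)$. By Lemma 1(d) there is a $c<\kappa/2$ such that whp $\nu_n(1)\le c$. The same test applies, with $S=T(2)$. ∎

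*Proof of Theorem 2(a).* Consider the number of cells in a deterministic subset of $T(2)$ whose atoms lie in a given set. The rows are independent, so this number has variance $O(L^3\log^2L)=o(L^4)$. The number of cells left after step 2 of the construction is therefore at most
$$\frac\kappa2\big\{(1/2+\epsilon)^2+\epsilon(1+\epsilon)^2+o_P(1)\big\}L^2.\tag{6}$$
For small $\epsilon$, whp step 3 has no effect.

The densities $f_\zeta$, $\zeta\in\mathcal C$, are normal with bounded means and with covariance eigenvalues bounded away from zero and infinity. Let $U$ be a small neighborhood of the parameter that gives $N(0,\sigma^2I_{p+1})$, with $\sigma$ large. There is then a constant $H$ such that $f_\zeta\le Hf_{\zeta'}$ for all $\zeta\in\mathcal C$ and $\zeta'\in U$.

Since $P_0(U)>0$, there is almost surely a first $k$ with $(\theta_k,\psi_{k1})\in U$. The weight $w_*>0$ of this cell does not depend on $n$, and whp the cell is retained. Writing $g=f_{P'}$, we obtain whp
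$$f_\zeta\le(H/w_*)\,g\qquad\text{for all }\zeta\in\mathcal C.\tag{7}$$

Write $f_P=(1-r_1-r_2)g+r_1g_1+r_2g_2$, where $g_1$ is the mixture of the deleted cells and $g_2$ that of the cells outside $T(1+\epsilon)$. By Lemma 1(b), whp $r_1\le n^{-1/2-\epsilon/2}$ and $r_2\le n^{-1-\epsilon/2}$. Put $\tilde f=(1-r_1)g+r_1g_1$. Then $\|f_P-\tilde f\|_1\le2r_2$, and by (7),
$$\chi^2:=\int\frac{(\tilde f-g)^2}{g}\le r_1^2\int\frac{g_1^2}{g}\le\frac{Hr_1^2}{w_*}.$$
Consequently
$$\|f_P^{\otimes n}-g^{\otimes n}\|_1\le2nr_2+\{(1+\chi^2)^n-1\}^{1/2}\to0$$
in probability, and (3) completes the proof. ∎

*Proof of Theorems 2(b) and 3(a).* We use two facts about polynomials, Lemmas 3 and 4, which are proved in Appendix B.

Let $u=x$ if $p\ge3$ and $u=(x,y)$ if $p=2$, so that $u$ has dimension $d\ge3$. All distances in this proof are in the maximum norm. Set
$$K'=\lfloor cL^2\rfloor,\quad D=2p+1,\quad B=\lceil L^{3/4}\rceil,\quad\Gamma=e^{(\log L)^2},\quad r=n^{-1/2}e^{L^{4/5}}.$$
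Note that $(B\Gamma)^{O(B)}=e^{o(L^{4/5})}$.

Let $v(\zeta)$ be the vector of moments $E_\zeta u^a$, $a\in\{0,\ldots,B\}^d$, and let $\hat v$ be the vector of sample moments. By the formula for normal moments, each coordinate of $v$ is a polynomial in $\zeta$ of degree $O(B)$, with nonnegative integer coefficients whose sum is $B^{O(B)}$. We use these polynomials for all real $\zeta$. On $\|\zeta\|\le2\Gamma$, they and their first two derivatives are bounded by $e^{o(L^{4/5})}$.

Let $\Sigma$ be the set of real linear combinations of $K'$ vectors $v(\zeta_i)$, with at most $N_n$ distinct $\theta_i$ if $p=2$. For $p\ge3$ the vector $v$ does not involve $\theta$. In both cases, $\Sigma$ is a union of at most $(K')^{K'}$ images of polynomial maps of degree $O(B)$ in $DK'+o(L^2)$ variables. The acceptance region of our test is
$$\mathcal A_n=\Big\{\max_i\|u_i\|>\Gamma^3\Big\}\cup\{\operatorname{dist}(\hat v,\Sigma)\le r\}.$$

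*Step 1: every small mixture is accepted.* Fix a mixing measure allowed by the theorem. Call an atom *extreme* if some coordinate of $u$ has absolute mean or standard deviation above $\Gamma^4$. An observation from an extreme atom has $\|u\|\le\Gamma^3$ with probability at most $1/2$. So, except with probability $2^{-L}$, either $\max_i\|u_i\|>\Gamma^3$ or at most $L$ observations come from extreme atoms.

In the first case $\mathcal A_n$ holds. Otherwise these observations contribute at most $L\Gamma^{3dB}/n\le r/2$ to each coordinate of $\hat v$. The remaining contribution is the average of the iid variables $u_i^a\mathbf 1\{\text{the atom of observation }i\text{ is not extreme}\}$. Its mean vector lies in $\Sigma$, and each coordinate has variance at most $e^{o(L^{4/5})}/n$. By Chebyshev's inequality and a union bound, whp it is within $r/2$ of its mean.

These bounds are uniform in the mixing measure, so $m_{\Pi_n}(\mathcal A_n)\to1$. By (3), it remains to show that $m_\infty(\mathcal A_n)\to0$.

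*Step 2: reduction to the heavy cells.* Under the EDP, whp all observations come from $T(2)$. The coordinates of $P_0$ have polynomially decaying tails, so whp all atoms in $T(2)$ satisfy $\|\zeta\|\le\Gamma$. The means and standard deviations of $u$ are then $O(\Gamma^2)$, and whp $\max_i\|u_i\|\le\Gamma^3$. As in Step 1, whp $\hat v$ is within $r$ of $\sum_{T(2)}w_{kj}v(\theta_k,\psi_{kj})$.

Choose $\epsilon\in(0,1/6)$ with $\kappa(1/2-3\epsilon)^2/2>c$. Let $S=T^\circ(1/2-3\epsilon)$ and $K=|S|$. Both $K$ and $K-K'$ are of order $L^2$. Put
$$F=\sum_{(k,j)\in S}w_{kj}\,v(\theta_k,\psi_{kj}).$$

Let $\mathcal F$ be the $\sigma$-field generated by all the $V_k,\theta_k$ and by the $V_{j|k},\psi_{kj}$ with $(k,j)\notin S$. The set $S$ meets each row in an initial segment. The contribution of row $k$ of $T(2)\setminus S$ to the moments is therefore a scalar multiple of an $\mathcal F$-measurable vector $e_k$. Define
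$$\Sigma'=\Sigma+\operatorname{span}\{e_k:k\le N(2)\}.$$
Given $\mathcal F$, this set is fixed. It has the same description by polynomial maps as $\Sigma$, since only $O(L)$ variables were added. It suffices to prove
$$\Pr\{\operatorname{dist}(F,\Sigma')\le2r\}\to0.\tag{8}$$

*Step 3: a determinant bound.* Form a matrix with $DK$ columns. For each $(k,j)\in S$, it contains $v(\theta_k,\psi_{kj})$ and the $2p$ partial derivatives of this vector with respect to $\psi_{kj}$. We first show that the columns are independent at one real value of the parameters.

Let $g=\lfloor B/3\rfloor$, and set all variances and regression slopes to zero. Each cell then gives a point mass for $u$, and we can make these points distinct elements of $\{1,\ldots,g\}^d$. For $p\ge3$ this is possible because $g^3\ge K$ for large $n$. For $p=2$, give row $k$ the intercept in $\{1,\ldots,g\}$ congruent to $k$ modulo $g$. Each intercept is then shared by $O(L^{5/4}\log L)=o(g^2)$ cells, and these can be given distinct covariate means.

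Regard a moment vector as a linear functional on the polynomials $q$ of degree at most $B$ in each variable. The columns of the cell located at $u_0$ are
$$q\mapsto q(u_0),\qquad q\mapsto\partial_lq(u_0),\qquad q\mapsto\tfrac12\partial_l^2q(u_0),\qquad l\le p.$$
A univariate polynomial of degree at most $3g-1$ can have arbitrary values and first two derivatives at $1,\ldots,g$. Taking tensor products shows that the displayed functionals, over all cells, are linearly independent.

Thus some set $\mathcal I$ of $DK$ moment coordinates gives a minor $\Delta$ that is a nonzero polynomial with integer coefficients. Each column involves a bounded number of variables and has degree $O(B)$. The degrees of $\Delta$ in the individual variables therefore sum to $O(KB)$.

List the variables with the variances last. Given the later variables, each mean or regression coefficient has a normal density bounded by a constant times $\tau^{-1/2}$, where $\tau$ is the associated variance. This bound has finite expectation, and the inverse gamma densities are bounded. Lemma 3 gives $E\log^-|\Delta|=O(KB)$. By Markov's inequality, whp
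$$|\Delta|\ge e^{-KL^{4/5}}=n^{-o(K)}.\tag{9}$$

*Step 4: a volume bound.* Condition on $\mathcal F$, assuming that $\|\theta_k\|\le\Gamma$ for $k\le N(2)$. Put $z_{kj}=w_{kj}/\bar w_{kj}$ and
$$\xi=(z_{kj},\psi_{kj})_{(k,j)\in S}\in\mathbb R^{DK}.$$
Lemma 1(c) remains true on $S$ for some sequence $\eta=\eta_n\to0$. Let $\mathcal G$ be the set of values of $\xi$ for which its conclusion holds, (9) holds, and $\|\psi_{kj}\|\le\Gamma$ on $S$. Unconditionally, $\xi\in\mathcal G$ whp.

Given also the earlier weights in its row, $w_{kj}$ has density
$$\frac{\alpha_k(1-V_{j|k})^{\alpha_k-1}}{\sum_{h\ge j}w_{kh}}\le\frac{\alpha_k}{\sum_{h>j}w_{kh}}.$$
The density of $P_{0\psi}$ is bounded. Hence the conditional density of $\xi$ is at most $n^{o(K)}$ on $\mathcal G$.

Let $\varrho=n^{-1/2+\epsilon}$. Tile $\mathbb R^{DK}$ by boxes whose sides in the $D$ coordinates of cell $(k,j)$ have length
$$h_{kj}=\varrho/\bar w_{kj}\le n^{-2\epsilon}.$$
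The boxes that meet $\mathcal G$ have total volume at most $(4n^{\eta_n})^K(4\Gamma)^{2pK}=n^{o(K)}$.

Fix one such box and a point $\xi^0\in\mathcal G$ in it. Write its points as $\xi_{kj}=\xi^0_{kj}+h_{kj}t_{kj}$, so that $t$ ranges over a cube of volume one in $[-1,1]^{DK}$. Split $t_{kj}$ into its weight coordinate $t'_{kj}$ and its other coordinates $t''_{kj}$. By Taylor's theorem, $F(\xi)$ differs from
$$A(t)=F(\xi^0)+\varrho\sum_S\Big\{t'_{kj}\,v(\theta_k,\psi^0_{kj})+z^0_{kj}\,t''_{kj}\cdot\nabla_\psi v(\theta_k,\psi^0_{kj})\Big\}$$
by at most
$$n^{o(1)}\sum_S\bar w_{kj}h_{kj}^2\le n^{-1/2-\epsilon+o(1)}\le r.$$

Now keep only the coordinates in $\mathcal I$. The values of $A$ lie in a cube of side $\varrho n^{o(1)}$. By (9), the absolute determinant of its linear part is
$$\varrho^{DK}|\Delta|\prod_S(z^0_{kj})^{2p}\ge\varrho^{DK}n^{-o(K)}.$$
If $\operatorname{dist}(F(\xi),\Sigma')\le2r$, then $A(t)$ is at distance less than $4r$ from the projection of $\Sigma'$. By Lemma 4, the points of the cube with this property have volume at most
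$$(K')^{K'}(12r)^{DK}\big(n^{\epsilon+o(1)}\big)^{DK'+o(K)}.$$
We divide by the determinant and use $r/\varrho=n^{-\epsilon+o(1)}$. The event in (8) then occupies a fraction at most
$$n^{-\epsilon D(K-K')+o(K)}$$
of the box. This is uniform over the boxes and over $\mathcal F$. Multiplying by the total volume of the boxes and by the density bound changes only the $o(K)$ term. Since $K-K'$ is of order $K$, this proves (8). ∎

*Proof of Theorem 3(b).* We reduce the pruned measure further by matching moments, as in [7]. Let $\phi=f_{\zeta^0}$ be the standard bivariate normal density.

Write $f_\zeta=N(a,I+J)$. This is the law of $\frac12X+\frac{\sqrt3}2X'$, where $X\sim N(2a,I+4J)$ and $X'\sim\phi$ are independent. For $\zeta$ in a small neighborhood $W$ of $\zeta^0$, the density of $X$ divided by $\phi$ has norm at most 2 in $L^2(\phi)$. By Mehler's formula, passing from $X$ to $\frac12X+\frac{\sqrt3}2X'$ multiplies the Hermite terms of degree $i$ in this ratio by $2^{-i}$. Hence, for $\zeta\in W$, the terms of $f_\zeta/\phi$ of degree above $m$ have total norm at most $2^{1-m}$.

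Fix $\delta\in(0,1/4)$ so small that
$$\gamma:=\tfrac12\kappa P_0(W)(\delta-\delta^2)-10\delta^2>0.$$
Construct $P'$ as in Section 3, omitting step 3 and taking $\zeta^0\in\mathcal C$. By the proof of Theorem 2(a), $\|f_P^{\otimes n}-f_{P'}^{\otimes n}\|_1\to0$ in probability.

Consider the cells of $T(1/2)\setminus T(1/2-\delta)$ with atoms in $W$. There are $(\gamma+10\delta^2+o_P(1))L^2$ of them, and whp their total weight in $P'$ is at most $n^{-1/2+2\delta}$. Let $m=\lceil3\delta L/\log2\rceil$. By Carathéodory's theorem for cones, we can give these cells new nonnegative weights that preserve all moments of $(x,y)$ of total order $0,\ldots,m$, with the number of nonzero weights at most
$$\binom{m+2}2\le10\delta^2L^2$$
for large $n$. Using the first suitable linearly independent subset of moment vectors makes the choice measurable. Call the resulting probability measure $P''$.

The function $(f_{P''}-f_{P'})/\phi$ has no Hermite terms of degree at most $m$. Its norm is therefore whp at most
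$$2n^{-1/2+2\delta}2^{1-m}\le4n^{-1/2-\delta}.$$
By (7) with $\zeta=\zeta^0$, whp
$$\int\frac{(f_{P''}-f_{P'})^2}{f_{P'}}\le\frac{16H}{w_*}\,n^{-1-2\delta}.$$
Thus $\|f_{P''}^{\otimes n}-f_{P'}^{\otimes n}\|_1\to0$ in probability.

Take $c=\kappa/8-\gamma/2$. By (6), for small $\epsilon$ the measure $P''$ has at most $cL^2$ atoms whp. Replace it by a single atom otherwise. All its atoms come from the $O(L)$ rows of $T(1+\epsilon)$, and (3) completes the proof. ∎

*Proof of Corollary 2.* For the upper bounds, condition on the concentration parameters. Use the truncation of Theorem 1(a) when $\kappa<2c$, or the prior of Theorem 2(a) when $\kappa<8c$, with tuning constants chosen as step functions of $\kappa$. Use the single cell $(1,1)$ in the other cases and whenever the budget is exceeded. The first construction is homogeneous. Convexity of the norm and dominated convergence give the two upper bounds.

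The event $\mathcal A_n$ does not depend on the concentration parameters. Its conditional probability under the EDP tends to zero whenever $\kappa>8c$. Hence $\limsup m_\infty(\mathcal A_n)\le\Pr(\kappa\le8c)$, and Step 1 with (3) gives the lower bound for arbitrary priors.

For homogeneous priors, take $C>c$ in Lemma 2. The event $\{Z_n>c+\eta\}$ has probability at most $\eta+o(1)$ under the approximation. Under the EDP, Fatou's lemma shows that its lower limiting probability is at least
$$(1-\eta)\Pr\{\kappa s_1^2/2>c+2\eta,\ 2\kappa<C\}.$$
Let $\eta\to0$, $s_1\to1$ and $C\to\infty$. ∎

*Proof of Corollary 3.* It suffices to consider subsequences on which $N/L\to a$ and $M/L\to b$ in $[0,\infty]$. If $a=0$ or $b=0$, Lemma 1(d) gives $\nu_n(s)\to0$ under the truncation. Otherwise both limits are finite. By Lemma 1(d) and the law of large numbers, $\nu_n(s)$ then converges in probability to
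$$\nu(s)=s^2\int_0^{\min(a/s,\,\alpha^\theta)}E\min\Big\{\frac bs,\ \alpha_1\Big(1-\frac z{\alpha^\theta}\Big)\Big\}\,dz,$$
where the expectation is over $\alpha_1$ only. Since $\alpha_1$ is unbounded, $\nu(s)/s^2$ is strictly decreasing.

In either case, the limit of $(\nu_n(1/4),\nu_n(1/2))$ almost surely lies off the ray $\{(z,4z):z>0\}$. Under the EDP it lies on this ray. The two limiting laws therefore give probability arbitrarily close to one to two disjoint compact sets, which are a positive distance apart.

Apply Lemma 2 conditionally on the concentration parameters, with $C$ large and $\eta$ small, once with $s_1,s_2$ near $1/4$ and once with them near $1/2$. The limits of $\nu_n(s)$ are continuous in $s$. The resulting statistics thus estimate the limiting pair under both priors, to any prescribed accuracy and with probability arbitrarily close to one. The result follows from (3). ∎

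## Appendix B. Two Facts About Polynomials

Write $\log^-x=\max(-\log x,0)$. The first lemma adapts the classical argument that a nonzero integer polynomial has Mahler measure at least one.

**Lemma 3.** *Suppose that, for each $i$, the supremum of the conditional density of $\xi_i$ given $\xi_{i+1},\ldots,\xi_m$ has expectation at most $C$. If $\Delta$ is a nonzero polynomial with integer coefficients and degree at most $d_i$ in its $i$th variable, then*
$$E\log^-|\Delta(\xi_1,\ldots,\xi_m)|\le2C\sum_id_i.$$

*Proof.* We use induction on $m$. For $m=0$, $\Delta$ is a nonzero integer. Otherwise let $\Delta_1$ be its leading coefficient in the first variable. By induction, $\Delta_1(\xi_2,\ldots,\xi_m)\ne0$ almost surely. Factor $\Delta=\Delta_1\prod_h(\xi_1-z_h)$, where the at most $d_1$ complex roots depend only on the later variables. The function $\log^-$ is subadditive over products, and $\int_{\mathbb R}\log^-|x-z|\,dx\le2$ for every complex $z$. Hence $E\log^-|\Delta|\le E\log^-|\Delta_1|+2Cd_1$. ∎

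Volume bounds of the following kind are known; see [15]. We derive the version we need from Warren's theorem [14]: if $q\ge\ell$, then $q$ real polynomials of degree at most $d$ in $\ell$ variables take at most $(4edq/\ell)^\ell$ sign vectors in $\{-1,1\}^q$. Replacing each polynomial $g$ by the pair $g\pm\gamma$, for a small $\gamma>0$, gives the bound $(8edq/\ell)^\ell$ for sign vectors in $\{-1,0,1\}^q$.

**Lemma 4.** *Let $\Phi:\mathbb R^\ell\to\mathbb R^m$ be a polynomial map of degree at most $d$, where $d\ge1$ and $1\le\ell\le m$. In a cube of side $a\ge r$, the points at distance less than $r$ from the image of $\Phi$, in the maximum norm, have volume at most*
$$(3r)^m(40edma/r)^\ell.$$

*Proof.* Enlarge the cube by $r$ on every side and cover it by a grid of spacing $r$. This uses at most $5a/r$ hyperplanes in each coordinate. The positions of $\Phi(z)$ relative to these hyperplanes are the signs of at most $5ma/r$ polynomials in $z$, so at most $(40edma/r)^\ell$ patterns occur. For $\Phi(z)$ in the enlarged cube, its pattern determines a closed grid cube containing it. Every point within $r$ of that grid cube lies in a cube of side $3r$. ∎
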